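# How Much Overlap Can K-Medians Tolerate?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Overlapping communities can be estimated by applying $K$-medians to a spectral embedding, provided the medians land on the pure nodes. In the planted partition model, the known sufficient condition for this allows a fraction $1/(K+1)$ of the nodes to overlap. We find the exact condition for every pattern of equally weighted pairwise memberships, and show that overlapping nodes can be a majority. Larger overlaps exhibit a phase transition. The tolerable fraction stays bounded away from zero as $K$ grows if nodes belong to at most $m^*$ communities, and is of order $1/K$ otherwise. Here $m^*$ is four, three or two, depending on the connectivity between communities. We compute the limiting constants on both sides, give a checkable condition for general models, and describe a modified criterion that has no such transition.

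## 1 Introduction

Nodes of a network often belong to several communities at once. The standard models for this include the mixed membership blockmodel (Airoldi et al., 2008) and the overlapping continuous community assignment model, OCCAM (Zhang, Levina and Zhu, 2014). Under OCCAM, the normalized spectral embedding sends the pure nodes to $K$ points, which we call vertices, and places the mixed nodes between them. Zhang et al. proposed to find the vertices by $K$-medians, because a median can stay exactly on a heavy atom while other points pull on it.

Their consistency theorem assumes that this happens for the population loss (their condition B). They verify the assumption in one example, with a fraction of mixed nodes below $1/(K+1)$. Qing and Wang (2020) adapt the same analysis to another embedding. Most later work replaces clustering by a search for extreme points, which needs no such bound (Mao et al., 2021; Ke and Wang, 2022; Jin et al., 2024). To our knowledge, the range in which $K$-medians itself works has not been determined.

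Exact recovery by $K$-medians has been studied for separated clusters, using linear programming duality (Awasthi et al., 2015; Del Pia and Ma, 2021). We borrow the form of their dual certificate. Their recovery theorems do not apply here, since a mixed node can be equidistant from several vertices. Bhattacharya et al. (2020) bound the median cost of graph edges embedded as $e_k+e_l$, in order to prove hardness of approximation. Our pairwise overlaps have that geometry, with weights and the vertices added.

In this paper, we show that two forces govern the answer. The first is local: the mixed members of a community pull its median off the vertex. For pairwise overlaps we prove that this is the only obstruction, so that local optimality implies global optimality. The second is global. Suppose that pure nodes of different communities are never linked. A node shared equally by $m$ communities then lies at distance $(2-2/\sqrt m)^{1/2}$ from its own vertices and at distance 1 from the origin. For $m\ge5$ the origin is closer. One center placed there helps all such nodes, while giving up a vertex hurts only one community in $K$. For $m\le4$ we prove that no placement of the centers has a comparable effect.

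Section 2 reduces consistency to the value of one number, the critical mass. Section 3 computes it, and Section 4 treats the modified criterion. Section 5 discusses limitations, and the proofs are in the Appendix.

## 2 The model and the $K$-medians criterion

### 2.1 The model

Under OCCAM, the adjacency matrix $A$ has independent edges with probabilities given by
$$W=\alpha_n\Theta ZBZ^T\Theta .$$
The $K\times K$ matrix $B$, $K\ge 2$, is positive definite with non-negative entries and unit diagonal. We write $\lambda$ for its smallest eigenvalue. The diagonal entries of $\Theta$ are i.i.d., positive and bounded. Independently, the rows of $Z$ are i.i.d. non-negative unit vectors with distribution
$$\mathcal F_Z=\sum_{k=1}^K a_k\delta_{e_k}+\mu ,$$
where the measure $\mu$ describes the mixed nodes and has total mass $\pi_o$. We assume $a=\min_k a_k>0$. A node with membership vector $z$ belongs to the communities in $T(z)=\{k:z_k>0\}$.

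The algorithm of Zhang et al. has four steps.

1. Form $\hat X=\hat U\hat\Lambda^{1/2}$ from the $K$ leading eigenpairs of $A$, truncating negative eigenvalues to zero.
2. Set $\hat X^*_{i\cdot}=\hat X_{i\cdot}/(\|\hat X_{i\cdot}\|+\tau_n)$.
3. Compute the $K$-medians centers $\hat S$ of these rows, which we take in the unit ball.
4. Normalize the rows of $\hat X^*\hat S^{-1}$ to obtain $\hat Z$.

The population position of a node is $x(z)=zB^{1/2}/\|zB^{1/2}\|$. The vertices are $v_k=x(e_k)$, and $V=\{v_1,\dots,v_K\}$. The population loss of a set $S$ of at most $K$ centers is
$$\mathcal L(S)=\int \operatorname{dist}(x(z),S)\,d\mathcal F_Z .$$

### 2.2 The critical mass

Let $H(S)=\sum_k\operatorname{dist}(v_k,S)$. We define the *critical mass* $\kappa$ as the smallest $t\ge0$ such that
$$\int\{\operatorname{dist}(x,V)-\operatorname{dist}(x,S)\}\,d\mu\le tH(S)\quad\text{whenever }|S|\le K. \tag{2.1}$$
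It depends only on $B$ and $\mu$, and
$$\mathcal L(S)-\mathcal L(V)\ge(a-\kappa)H(S). \tag{2.2}$$
Conversely, if all $a_k$ equal $a$ and $a<\kappa$, then $V$ does not minimize $\mathcal L$.

Condition B asks that $\mathcal L(S)-\mathcal L(V)\ge MK^{-1}D_H(S,V)$, where $D_H$ is the largest distance in the best matching of $S$ to $V$. We read it for centers in the unit ball, since the loss stays bounded when one center goes to infinity. Vertices are at least $\sqrt{2\lambda}$ apart, so $D_H\le H$ when $H<\sqrt{\lambda/2}$, and $D_H\le2$ always. Thus $a>\kappa$ gives condition B with $M=K(a-\kappa)\sqrt{\lambda/8}$.

The critical mass is also the threshold for the algorithm applied to a network.

**Proposition 2.1.** *Fix $K$, $B$ and the distributions above. Let $n\alpha_n/\log n\to\infty$ and $0<\tau_n=o(\sqrt{\alpha_n})$. Let $\mathrm{err}_n$ be the minimum of $n^{-1}\|\hat Z-Z\|_F^2$ over relabelings of the communities, or $1$ if $\hat Z$ is undefined.*

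*(a) If $a>\kappa$, then $\mathrm{err}_n\to0$ in probability.*

*(b) If all $a_k$ equal $a$ and $a<\kappa$, then $\mathbb P(\mathrm{err}_n>c)\to1$ for some $c>0$.*

## 3 Thresholds for recovering the pure nodes

### 3.1 Main results

The *planted partition model* has $B=(1-\rho)I+\rho\mathbf 1\mathbf 1^T$ with $0\le\rho<1$. We call memberships *binary* if every $z$ has the form $|T|^{-1/2}\mathbf 1_T$, and then write $b_T$ for the mass of the overlap $T$. For real $m\ge1$, put
$$c_m=\sqrt{\rho+\frac{1-\rho}{m}},\qquad \beta_m=1-\frac{1+c_m}{2mc_m^2}.$$

**Theorem 3.1 (Pairwise overlaps).** *Consider the planted partition model with binary memberships in at most two communities. For all $K$, all $\rho$ and all masses $b_{kl}\ge0$,*
$$\kappa=\max_k\Big\{\beta_2\Big(\sum_{l\ne k}b_{kl}\Big)^2+(1-\beta_2)\sum_{l\ne k}b_{kl}^2\Big\}^{1/2}.$$

The $k$th term is the length of the resultant pull on $v_k$. It is the quantity in the classical test for a data point to be a single geometric median (Kuhn, 1973). The theorem says that $K$ such tests rule out every rearrangement of the $K$ centers.

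*Remark.* This fails for larger overlaps. Take $\rho=0$, $K=8$, and two disjoint four-element overlaps of mass $b$ each, so that every pull equals $b$. Let all $a_k=b$. Serve two vertices and their overlap from the Fermat point of these three points, and put the spare center on the other overlap. The loss drops from $2b$ to $(2+\sqrt3)^{1/2}b$, so $\kappa>b$.

To describe larger overlaps, define
$$d_m^2=\frac{2(1-c_m)}{1-\rho}=\frac{2(m-1)}{m(1+c_m)},\qquad R_m^2=\frac1{mc_m^2},\qquad J_m^2=1+\frac{\rho\,(c_m^{-1}-1)^2}{1-\rho}.$$
In units of $\sqrt{1-\rho}$, an $m$-fold overlap lies at distance $d_m$ from its own vertices and at distance $R_m$ from a central point common to all such overlaps. That point is at distance $J_m$ from each vertex.

As $m$ grows, $d_m$ increases and $R_m$ does not. Moreover, $d_m\le R_m$ exactly when $2(m-1)c_m^2\le1+c_m$. This always holds for $m=2$. It reads $c_3\le(1+\sqrt{17})/8$ for $m=3$ and $c_4\le1/2$ for $m=4$, and it fails for $m\ge5$. The largest integer $m$ with $d_m\le R_m$ is therefore
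$$m^*(\rho)=\begin{cases}4,&\rho=0,\\ 3,&0<\rho\le(3\sqrt{17}-5)/64\approx0.115,\\ 2,&\text{otherwise.}\end{cases}$$

For general $B$ and $\mu$, we measure the local and global forces by
$$\Delta=\max_k\mu\{z_k>0\},\qquad \mathcal E=\int\varepsilon(z)\,d\mu,\qquad \varepsilon(z)=\Big(\frac{\operatorname{dist}(x(z),V)}{\sqrt\lambda}-\frac1{\sqrt{zBz^T}}\Big)_+ .$$

**Theorem 3.2 (Arbitrary overlaps).**

*(a) For every $K$, $B$ and $\mu$, we have $\kappa\le6\Delta+5\mathcal E$.*

*(b) In the planted partition model, $\mathcal E\le\sqrt2\,\mu\{|T(z)|>m^*(\rho)\}$.*

*(c) If in addition the memberships are binary, then $\kappa\ge\max\{\Delta/5,\ \mathcal E/50\}$.*

For binary planted partitions, $\kappa$ thus equals $\Delta+\mathcal E$ up to absolute constants. If no node belongs to more than $m^*$ communities, the condition $6\Delta<a$ suffices, whatever the membership weights and however large $K$ is. For $B=I$, we have $\varepsilon(z)=0$ exactly when $\max_kz_k\ge1/2$.

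Finally, consider the *uniform design*: a planted partition with equal pure masses, in which each mixed node has binary membership in $m\ge2$ uniformly chosen communities. Since $\kappa$ is proportional to $\pi_o$ and $a=(1-\pi_o)/K$, the condition $a>\kappa$ has the form $\pi_o<\pi^*(K,m,\rho)$.

**Theorem 3.3 (Phase transition).** *Fix $m$ and $\rho$, and let $K\to\infty$.*

*(a) If $m\le m^*(\rho)$, then $\pi^*\to(1+m\sqrt{\beta_m})^{-1}$.*

*(b) If $m>m^*(\rho)$, then $K\pi^*\to1/\gamma_m$, where*
$$\gamma_m=\max_{0\le u<J_m}\frac{d_m-\sqrt{R_m^2+u^2}}{J_m-u}>0 .$$

### 3.2 Example: uniform overlaps

The example of Zhang et al. is the uniform design with $m=2$. Theorem 3.1 gives its threshold for every $K$:
$$\pi^*(K,2,\rho)=\Big(1+2\sqrt{\beta_2+\tfrac{1-\beta_2}{K-1}}\Big)^{-1}.$$
This agrees with their bound $1/(K+1)$ at $K=2$, but it *increases* with $K$. For $\rho=0$ and $K=10$ it is $0.504$, against $0.091$.

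Table 1 evaluates the formulas of Theorem 3.3.

**Table 1.** The threshold $\pi^*$ as $K\to\infty$.

| | $m=2$ | $m=3$ | $m=4$ | $m=5$ |
|---|---|---|---|---|
| $\rho=0$ | 0.566 | 0.420 | 1/3 | $18.9/K$ |
| $\rho=0.1$ | 0.523 | 0.371 | $9.8/K$ | $5.4/K$ |
| $\rho=0.25$ | 0.484 | $14.9/K$ | $5.0/K$ | $3.3/K$ |

## 4 A criterion without the transition

Changing the loss does not remove the transition. Replace distance, in the units above, by a fixed strictly increasing function $\psi$ of distance with $\psi(0)=0$. In the uniform design with $m>m^*$, moving one center to the central point saves at least $\pi_o\{\psi(d_m)-\psi(R_m)\}$ and costs at most $\psi(J_m)/K$. So $V$ can be optimal only if $\pi_o=O(1/K)$.

Two other changes do remove it. First, cluster the normalized rows of $\hat U$, as Lei and Rinaldo (2015) do for disjoint communities. Second, require the centers to be unit vectors, as in spherical $K$-means (Dhillon and Modha, 2001).

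Up to rotation, the leading eigenvectors of $W$ form the matrix $\Theta Z(Z^T\Theta^2Z)^{-1/2}$. The population positions therefore become
$$\tilde x(z)=\frac{z\Sigma^{-1/2}}{\|z\Sigma^{-1/2}\|},\qquad \Sigma=\int z^Tz\,d\mathcal F_Z .$$
Define $\tilde v_k$, $\tilde V$, $\tilde{\mathcal L}$ and $\tilde H$ from $\tilde x$ as before. The analogue of (2.2) then holds for every $B$.

**Theorem 4.1.** *Suppose each node belongs to at most $m$ communities, with arbitrary weights, where $m\ge2$ and $\Delta\le a/(4m)$. Then every set $S$ of at most $K$ unit vectors satisfies*
$$\tilde{\mathcal L}(S)-\tilde{\mathcal L}(\tilde V)\ge\tfrac a5\tilde H(S).$$

In the uniform design this covers $\pi_o\le1/(1+4m^2)$, for all $K$ and $\rho$.

## 5 Discussion

The overlap that $K$-medians can tolerate depends on how many communities a node joins. In a binary planted partition, nodes with at most $m^*$ memberships only need to be outweighed within each community. Nodes with more memberships act together across the whole network, and their total mass must be of the order of the pure mass of one community.

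Our exact formulas concern the planted partition model, and the failure statement in Proposition 2.1 uses equal pure masses. For $m\ge3$, the exact threshold at finite $K$ remains open. Like Zhang et al., we analyze the global minimizer of the loss, and we have not studied local search. Theorem 4.1 is a population statement, and the finite-sample behavior of that criterion is left for future work.

## 6 Appendix

### 6.1 Preliminaries

**Proof outline.** Upper bounds on $\kappa$ come from an inequality for a single center (Lemma 6.1). Lower bounds come from moving a single center (Lemma 6.2).

Rescaling all distances does not change $\kappa$. Neither does enlarging the ambient space, because projecting the centers back reduces their distances to all data points. For a point $s$, write
$$r_k=\|s-v_k\|,\qquad g_x(s)=(\operatorname{dist}(x,V)-\|x-s\|)_+,\qquad G(s)=\int g_x(s)\,d\mu .$$
The first lemma is weak duality for the $K$-medians linear program; compare Theorem 1 of Del Pia and Ma (2021).

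**Lemma 6.1.** *Let $t,r\ge0$. If $|S|\le K$ and every $s\in S$ satisfies*
$$G(s)+t\sum_k(r-r_k)_+\le tr, \tag{6.1}$$
*then the inequality in (2.1) holds for $S$. If the vertices are at least $2r$ apart, (6.1) reads $G(s)\le t\min\{r,\operatorname{dist}(s,V)\}$.*

*Proof.* The left side of (2.1) is at most
$$\sum_{s\in S}G(s)\le tKr-t\sum_k\{r-\operatorname{dist}(v_k,S)\}=tH(S).$$
Under the separation condition, at most one term of the sum in (6.1) is non-zero. ∎

For binary planted partitions we divide distances by $\sqrt{1-\rho}$ and use an orthonormal basis $e_0,\dots,e_K$. With $h=\sqrt{\rho/(1-\rho)}$ and $|T|=m$, the points are
$$v_k=he_0+e_k,\qquad x_T=o_m+\frac{\mathbf 1_T}{mc_m},\qquad o_m=\frac h{c_m}e_0 .$$
We drop the subscript $m$ when it is fixed. For $k\in T$ and $l\notin T$,
$$\|x_T-v_k\|=d,\quad\|x_T-o\|=R,\quad\|v_k-o\|=J,\quad\|x_T-v_l\|^2=R^2+J^2=d^2+\tfrac2{mc}. \tag{6.2}$$
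Since $\max\{\rho,1/m\}\le c^2\le1$, we have $R\le1\le J\le\sqrt2$ and $1-1/m\le d^2\le2$.

Put $\bar x_k=o+e_k/(mc)$. For $k\in T$, the decomposition
$$x_T-v_k=(\bar x_k-v_k)+\frac{\mathbf 1_{T\setminus k}}{mc} \tag{6.3}$$
is orthogonal, and its two parts have squared lengths $\beta d^2$ and $(1-\beta)d^2$.

**Lemma 6.2.** *For a binary planted partition:*

*(a) $\kappa\ge\kappa_k:=\big\|\sum_{T\ni k}b_T(x_T-v_k)/d_{|T|}\big\|$ for each $k$;*

*(b) $G(s)\le\kappa\|s-v_1\|$ for each $s$.*

*Proof.* Every mixed point has at least two nearest vertices. If $S$ is obtained by replacing $v_k$ with $s$, the left side of (2.1) therefore equals $G(s)$, while $H(S)\le r_k$. So $G(s)\le\kappa r_k$, which gives (b). For (a), take $s=v_k+\eta u$, with $u$ the unit vector along the displayed sum. Then $G(s)\ge\eta\kappa_k-O(\eta^2)$, and we let $\eta\downarrow0$. ∎

### 6.2 Proof of Theorem 3.1

Rescale so that $d=1$, and call the points $x_{kl}$ edges. Here $0<\beta<1/2$. By (6.3), the unit vectors $x_{kl}-v_k$, $l\ne k$, have mutual inner products $\beta$. The claimed formula is therefore $\max_k\kappa_k$, and Lemma 6.2 gives the lower bound.

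For the upper bound, scale the masses so that $\max_k\kappa_k=1$. Removing edges cannot increase $\kappa_k$. Hence, for any vector $u$ and any set $E$ of indices other than $k$,
$$\sum_{l\in E}b_{kl}\langle x_{kl}-v_k,u\rangle\le\|u\|. \tag{6.4}$$
Taking $u=x_{12}-v_k$ gives
$$b_{12}+\beta\sum_{l\ge3}b_{kl}\le1,\qquad k=1,2. \tag{6.5}$$

Give each vertex weight $w_y=1$ and each edge its mass. By Lemma 6.1 with $t=r=1$, it suffices to prove that
$$\Phi(s):=\sum_yw_y(1-\|y-s\|)_+\le1\quad\text{for all }s,$$
where $y$ ranges over vertices and edges. The squared distances between these points are as follows.

| Pair | Squared distance |
|---|---|
| vertex and incident edge | $1$ |
| edges with a common endpoint | $2(1-\beta)\in(1,2)$ |
| disjoint edges | $4(1-\beta)>2$ |
| vertex and non-incident edge | $2+1/c>3$ |
| two vertices | $2+2c>(9/5)^2$ |

Let $s$ maximize $\Phi$. If $s$ is one of the points $y$, then $\Phi(s)=w_y\le1$. Otherwise put $f_y=\|y-s\|$, and call $y$ *active* if $f_y<1$.

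The function $\sum_{\rm active}w_y(1-\|y-\cdot\|)$ lies below $\Phi$ and equals it at $s$, so its gradient vanishes there: $\sum_{\rm active}w_y(y-s)/f_y=0$. Choose a point $y_0$ and a number $\nu$, and put
$$f=\|y_0-s\|,\qquad\ell_y=\|y-y_0\|,\qquad\delta_y=\ell_y-f_y\in[-f,f].$$
Adding the inner product of the gradient with $\nu(y_0-s)$ gives $\Phi(s)=\sum_{\rm active}w_y\xi_y$, where
$$\xi_y=1-f_y+\nu\,\frac{f_y^2+f^2-\ell_y^2}{2f_y}=1-\ell_y+(1-\nu)\delta_y+\nu\,\frac{f^2-\delta_y^2}{2f_y}. \tag{6.6}$$

**Case 1: some edge, say $x_{12}$, is within $2/5$ of $s$.** Take $y_0=x_{12}$, $\phi=\min\{f,1/5\}$ and $\nu=1-\phi/f\in[0,1/2]$. Then $\xi_{y_0}=1-\phi$.

Any other active point has $\ell_y<7/5$, so it is $v_1$, $v_2$ or an edge adjacent to $x_{12}$. It satisfies $f_y\ge1-f\ge\nu$. Since also $f\le1-\nu$,
$$\nu\,\frac{f^2-\delta_y^2}{2f_y}\le f(f-\delta_y)\le(1-\nu)(f-\delta_y).$$
By (6.6), $\xi_y\le1-\ell_y+\phi$. For an adjacent edge this gives
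$$\xi_y\le\tfrac15-(\ell_y-1)\le\tfrac15(2-\ell_y^2)=\tfrac25\beta\le\tfrac\beta2(1-\phi).$$

We claim that the active vertices contribute at most $\phi$ in total. This is already shown if at most one is active, so suppose both are.

If $f\le1/5$, then $\nu=0$. We have $\delta_{v_k}\le\langle s-y_0,v_k-y_0\rangle$ and $\|v_1+v_2-2y_0\|^2=4-\|v_1-v_2\|^2<1$. The contribution $\delta_{v_1}+\delta_{v_2}$ is thus at most $f=\phi$.

If $f>1/5$, we use $\delta_{v_1}+\delta_{v_2}\le2-\|v_1-v_2\|\le1/5$. Also, $f^2\le0.16\le\delta^2+(1-\delta)/5$ for every real $\delta$. The last fraction in (6.6), in which $f_y=1-\delta_y$, is therefore at most $1/10$. The contribution is at most $(1-\nu)/5+\nu/5=\phi$.

Combining these bounds with (6.5),
$$\Phi(s)\le\phi+(1-\phi)\Big\{b_{12}+\frac\beta2\sum_{l\ge3}(b_{1l}+b_{2l})\Big\}\le1 .$$

**Case 2: no edge is within $2/5$ of $s$, and some vertex, say $v_1$, is active.** Take $y_0=v_1$ and $\nu=2/7$. Then $f<1$ and $\xi_{y_0}=1-5f/7$.

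An active point other than $v_1$ and its incident edges has $\ell_y^2>3$, and so $f_y>\sqrt3-1>2/3$. The first form in (6.6) gives
$$\xi_y\le1-f_y+\frac{f_y^2-2}{7f_y}=-\frac{(2f_y-1)(3f_y-2)}{7f_y}\le0 .$$
An incident edge has $\ell_y=1$ and $\nu/f_y\le5/7$. The second form gives
$$\xi_y\le\frac57\Big(\delta_y+\frac{f^2-\delta_y^2}2\Big)=\frac57\langle y-v_1,s-v_1\rangle .$$
By (6.4), these edges contribute at most $5f/7$. Hence $\Phi(s)\le1$.

**Case 3: no vertex is active.** In the present units, $x_{kl}-o=\sqrt{1-\beta}\,(e_k+e_l)$. Choose a unit vector $u$ in the span of $e_1,\dots,e_K$ such that the projection of $s$ on that span is a multiple of $u$. Put $p_k=u_k^2$, $P=p_k+p_l$ and $Q=Q_{kl}=2\sqrt{p_kp_l}$, so that $0\le Q\le P\le1$. Taking the distance to the line through $u$,
$$\|x_{kl}-s\|^2\ge(1-\beta)(2-P-Q).$$

Next, $2-P-Q\ge(1-P)^2+(1-PQ)^2$. Indeed, the difference is concave in $Q$, equals $P-P^2$ at $Q=0$, and equals $P^2-P^4$ at $Q=P$. Using $\beta\le1-\beta$ and then Jensen's inequality,
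$$\|x_{kl}-s\|\ge\beta(1-P)+(1-\beta)(1-PQ).$$
Thus $(1-\|x_{kl}-s\|)_+\le(p_k+p_l)\{\beta+(1-\beta)Q_{kl}\}$.

Finally, $\sum_{l\ne k}Q_{kl}^2=4p_k(1-p_k)\le1$. The Cauchy–Schwarz and Jensen inequalities give
$$\Phi(s)\le\sum_kp_k\Big\{\beta\sum_{l\ne k}b_{kl}+(1-\beta)\Big(\sum_{l\ne k}b_{kl}^2\Big)^{1/2}\Big\}\le\sum_kp_k\kappa_k\le1 .\qquad∎$$

### 6.3 Proof of Theorem 3.2

**(a)** Divide distances by $\sqrt\lambda$. As $B/\lambda-I$ is positive semidefinite, we may represent the vertices as $v_k=(y_k,e_k)$. The second block of $x=x(z)$ is then $R(z)z$, where $R(z)=(zBz^T)^{-1/2}\le1$.

Given $s$, choose a unit vector $u$ such that the second block of $s$ is a multiple of $u$. Put $p(z)=\sum_{k\in T(z)}u_k^2$, so that $\langle z,u\rangle^2\le p(z)$. Then
$$\|x-s\|^2\ge R(z)^2\{1-p(z)\},\qquad\int p\,d\mu\le\Delta. \tag{6.7}$$
It follows that $g_x(s)\le\varepsilon(z)+p(z)$ and $G(s)\le\mathcal E+\Delta$.

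Let $v_1$ be a vertex nearest to $s$. The triangle inequality gives $g_x(s)\le r_1$ for every $x$, so nodes with $z_1>0$ contribute at most $r_1\Delta$.

For $z_1=0$, we claim that $g_x(s)\le5r_1\{\varepsilon(z)+p(z)\}$. This is immediate if $\varepsilon(z)\ge1/5$ or $g_x(s)=0$. Otherwise,
$$r_1\ge\|x-v_1\|-\operatorname{dist}(x,V)\ge\sqrt{1+R(z)^2}-R(z)-\tfrac15\ge\sqrt2-\tfrac65>\tfrac15,$$
and the claim follows from $g_x\le\varepsilon+p$.

Altogether, $G(s)\le(6\Delta+5\mathcal E)\min\{r_1,1/2\}$. Lemma 6.1 applies with $r=1/2$.

**(b)** Put $m=\|z\|_1^2\le|T(z)|$. Then $zBz^T=mc_m^2$, so $R(z)=R_m$. Before rescaling, $\sum_kz_k\langle x,v_k\rangle=\sqrt{zBz^T}$, which forces $\max_k\langle x,v_k\rangle\ge c_m$. Hence $\varepsilon(z)\le\varepsilon_m:=(d_m-R_m)_+$. This is zero for $m\le m^*$ and is always at most $\sqrt2$.

**(c)** For $k\in T$, the component of $(x_T-v_k)/d$ along $-e_k$ is
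$$\frac{1-1/(mc)}{d}\ge\frac{1-1/\sqrt2}{\sqrt2}>\frac15 .$$
Lemma 6.2(a) gives $\kappa\ge\Delta/5$.

All $x_T$ have the same norm, and $\langle x_T,o_j\rangle$ is non-decreasing in $|T|$. Thus $\|x_T-o_j\|\le R_j$ whenever $|T|\ge j$. Lemma 6.2(b) at $s=o_j$ gives
$$\varepsilon_j\,\mu\{|T|\ge j\}\le\sqrt2\,\kappa .$$
We have $\varepsilon_2=0$. Also $d_5^2\ge4/5$ and $d_5^2/R_5^2=8c_5^2/(1+c_5)\ge2-2/\sqrt5$, so $\varepsilon_5>0.043$. Treating sizes 3, 4 and at least 5 separately,
$$\mathcal E\le2\sqrt2\,\kappa+2\kappa/0.043\le50\kappa.\qquad∎$$

### 6.4 Proof of Theorem 3.3

Normalize $\mu$ to have total mass one, so that $\Delta=m/K$ and $\pi^*=1/(1+K\kappa)$. Write $s=s_0e_0+s'$, where $s'=(s_1,\dots,s_K)$, and put $\sigma=\|s'\|$.

**(a)** We must show that $\kappa\sim\sqrt\beta\,\Delta$. By (6.3),
$$\kappa_1^2=\Delta^2\Big\{\beta+(1-\beta)\frac{m-1}{K-1}\Big\},$$
which gives the lower bound.

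For the upper bound, fix $0<\eta<1/10$, with $\eta<R-d$ if $d<R$. Put
$$r=1-\eta,\qquad t=(1+3\eta)\sqrt\beta\,\Delta,\qquad\Gamma(s)=r-\sum_k(r-r_k)_+ .$$
By Lemma 6.1, it suffices to prove that $G\le t\Gamma$ everywhere when $K$ is large.

Let $v_1$ be nearest to $s$. Then
$$\Gamma(s)\ge\min\{r_1,\sqrt2-1\}. \tag{6.8}$$
This is clear if at most one $r_k$ is below $r$. Suppose $j\ge2$ of them are. By convexity and symmetry, the sum of distances to $j$ vertices is smallest at their centroid, where it equals $\sqrt{j(j-1)}$. Hence $\Gamma\ge\sqrt{j(j-1)}-(j-1)\ge\sqrt2-1$.

*Case 1: $r_1\le\sqrt2-1$.* If $1\notin T$, then (6.2) gives $\|x_T-s\|\ge\sqrt{1+R^2}-r_1\ge R\ge d$, so $T$ contributes nothing. If $1\in T$, then $d-\|x_T-s\|\le\langle s-v_1,x_T-v_1\rangle/d$. The vectors $x_T-v_1$ with $1\in T$ have non-negative inner products by (6.3), so omitting some of them cannot lengthen their sum. Hence $G\le\kappa_1r_1\le t\Gamma$ for large $K$.

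*Case 2: $\sigma\le\eta$.* Here $\Gamma=r$ and $\|x_T-s\|\ge R-\eta$. If $d<R$, then $G=0$. If $d=R$, then $\beta=1/m$ and $R\ge1/2$. Also $c\ge1/2$, because $m\le4$, and so $R/2\le\sqrt\beta$. By (6.7),
$$G\le\frac{R^2\Delta}{2R-\eta}\le\frac{\sqrt\beta\,\Delta}{1-\eta}\le tr .$$

*Case 3: $r_1>\sqrt2-1$ and $\sigma>\eta$.* Define
$$F_k(s)=\{\|s-\bar x_k\|^2+(1-\beta)d^2\}^{1/2}.$$
For $k\in T$,
$$\|x_T-s\|^2=F_k^2-\frac2{mc}\sum_{l\in T\setminus k}s_l. \tag{6.9}$$

If $T$ contributes to $G$, then $\|\mathbf 1_T/(mc)-s'\|<R$. This implies $\sigma<2$, and $s_k>\sigma^2/(2m)$ for some $k\in T$. At most $4m^2/\eta^2$ indices $k$ have this property. For each of them, the mean of $\sum_{l\in T\setminus k}|s_l|$ over $T\ni k$ is at most $2\sqrt K(m-1)/(K-1)$. Since $F_k\ge d\sqrt{1-\beta}$, (6.9) yields
$$G\le\Delta\Big\{\sum_k(d-F_k)_++O(K^{-1/2})\Big\}, \tag{6.10}$$
uniformly over the points $s$ of this case.

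**Claim.** *We have $\Psi_k(s):=\beta^{-1/2}(d-F_k)_++(r-r_k)_+\le r\,s_k^2/\sigma^2$.*

*Proof of the Claim.* The convex function $F_k$ has value $d$ and a gradient of length $\sqrt\beta$ at $v_k$, so $d-F_k\le\sqrt\beta\,r_k$. Also $d-F_k\le d\beta\le\sqrt\beta\,r$, since $d\le1$ and $\beta\le1/m$ when $d\le R$. Hence $\Psi_k\le r$ everywhere. At a point whose $k$th coordinate is zero, $F_k\ge R\ge d$ and $r_k\ge1$, so $\Psi_k=0$.

Now suppose $p=s_k^2/\sigma^2>0$. Put $s^{(0)}=s_0e_0$ and $s^{(1)}=s_0e_0+(s_k/p)e_k$. For every $y$ in the span of $e_0$ and $e_k$, expanding the squares gives
$$\|s-y\|^2=p\|s^{(1)}-y\|^2+(1-p)\|s^{(0)}-y\|^2 .$$
This applies to $y=v_k$ and to $y=\bar x_k$. As $\Psi_k$ is a convex function of $(F_k^2,r_k^2)$, we obtain $\Psi_k(s)\le p\Psi_k(s^{(1)})+(1-p)\Psi_k(s^{(0)})\le pr$. ∎

Summing the Claim over $k$ gives $\sum_k(d-F_k)_+\le\sqrt\beta\,\Gamma$. By (6.8), $\Gamma\ge\sqrt2-1$ in this case. So (6.10) gives $G\le t\Gamma$ for large $K$. Letting $\eta\downarrow0$ proves (a).

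**(b)** We must show that $\kappa\to\gamma$. Put $F(s)=(R^2+\|s-o\|^2)^{1/2}$. Then $F\ge\sigma$ and $\|x_T-s\|^2=F^2-\frac2{mc}\sum_{k\in T}s_k$. Hence, for every $s$,
$$\int\big|\|x_T-s\|-F(s)\big|\,d\mu\le\frac{2m}{\sqrt K}. \tag{6.11}$$
Choose $s$ on the segment from $o$ to $v_1$, at the distance $u$ from $o$ that attains $\gamma$. Lemma 6.2(b) and (6.11) give $\liminf\kappa\ge\gamma$.

For the upper bound, the definition of $\gamma$ and the triangle inequality give
$$d-F(s)\le\gamma\min\{\operatorname{dist}(s,V),J\}.$$
Fix $S$ with $|S|\le K$, and assign each vertex to a nearest center. For any $s\in S$, either $s$ receives a vertex or two vertices share a center. Thus $H(S)\ge\min\{\operatorname{dist}(s,V),\sqrt2\}$, and
$$d-F(s)\le\gamma H(S)\quad\text{for all }s\in S. \tag{6.12}$$

Let $\delta=\min\{\sqrt{R^2+J^2}-d,\ 1/2\}>0$. If $\operatorname{dist}(v_k,S)<\delta$, the center assigned to $v_k$ helps only overlaps containing $k$, by (6.2). These centers are distinct, and together they save at most $\Delta H(S)$. At most $H(S)/\delta$ centers remain. By (6.11) and (6.12), the left side of (2.1) is at most
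$$\Big(\Delta+\gamma+\frac{2m}{\delta\sqrt K}\Big)H(S).$$
Hence $\limsup\kappa\le\gamma$. ∎

### 6.5 Proof of Theorem 4.1

Let $D=\operatorname{diag}(a_k)$. As in (6.7), $D\preceq\Sigma\preceq D+\Delta I\preceq\frac98D$. The eigenvalues and diagonal entries of $D^{1/2}\Sigma^{-1}D^{1/2}$ therefore lie in $[8/9,1]$. Rescaling this matrix to unit diagonal gives the Gram matrix of the $\tilde v_k$, whose eigenvalues lie in $[8/9,9/8]$. In particular, the vertices are at least $4/3$ apart.

Write $\tilde x=\sum_{k\in T(z)}w_k\tilde v_k$, where $w\ge0$ and $\|w\|^2\le9/8$. Since $\sum_kw_k\langle\tilde x,\tilde v_k\rangle=1$, some vertex has inner product at least $1/(\sqrt m\|w\|)$ with $\tilde x$. A unit vector $s$ with $g_{\tilde x}(s)>0$ must have a larger one. By Cauchy–Schwarz, this requires
$$\sum_{k\in T(z)}\langle\tilde v_k,s\rangle^2\ge\frac1{m\|w\|^4}\ge\frac{(8/9)^2}{m}.$$

The left side has $\mu$-integral at most $9\Delta/8$. By Markov's inequality, such nodes have mass at most $(9/8)^3m\Delta$. Each gains at most $\min\{\operatorname{dist}(s,\tilde V),\sqrt2\}$. Therefore
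$$G(s)\le\frac3{\sqrt2}\Big(\frac98\Big)^3m\Delta\,\min\{\operatorname{dist}(s,\tilde V),\tfrac23\}\le\frac{4a}5\min\{\operatorname{dist}(s,\tilde V),\tfrac23\}.$$
Lemma 6.1 with $r=2/3$ and $t=4a/5$ completes the proof. ∎

### 6.6 Proof of Proposition 2.1

The perturbation step follows Zhang et al. and uses two published results.

- (Lei and Rinaldo, 2015, Theorem 5.2.) If edges are independent with probabilities at most $\bar d/n$, where $\bar d\ge\log n$, then $\|A-\mathbb EA\|\le C\sqrt{\bar d}$ with probability at least $1-1/n$.
- (Tang et al., 2013, Lemma A.1.) If $Y_1,Y_2\in\mathbb R^{n\times K}$ have rank $K$, there is an orthogonal $O$ with
$$\|Y_1O-Y_2\|_F\le\sqrt K\,\|Y_1Y_1^T-Y_2Y_2^T\|\,(\|Y_1\|+\|Y_2\|)/\sigma_K(Y_2)^2 ,$$
where $\sigma_K$ is the smallest singular value.

Let $X=\sqrt{\alpha_n}\Theta ZB^{1/2}$. By the law of large numbers, its $K$ singular values are of order $\sqrt{n\alpha_n}$. The first result and Weyl's inequality give $\|\hat X\hat X^T-XX^T\|=O_P(\sqrt{n\alpha_n})$. The second then gives $\|\hat XO-X\|_F=O_P(1)$.

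Since $\|X_{i\cdot}\|\ge\Theta_{ii}\sqrt{\alpha_n}$,
$$\|\hat X^*_{i\cdot}O-x(Z_{i\cdot})\|\le\min\Big\{2,\ \frac{2\|\hat X_{i\cdot}O-X_{i\cdot}\|+\tau_n}{\Theta_{ii}\sqrt{\alpha_n}}\Big\}.$$
The average over $i$ tends to zero in probability, as one sees by setting aside the small fraction of nodes with small $\Theta_{ii}$. The losses are Lipschitz in the centers, so the sample loss converges to $\mathcal L$ uniformly over centers in the unit ball. Hence $\hat SO$ approaches the set of minimizers of $\mathcal L$ in probability.

In case (a), the only minimizer is $V$, by (2.2). Step 4 is continuous at $(x(z),V)$, uniformly in $z$, and returns $z$ there. This proves (a).

In case (b), $\mu\ne0$, so the distribution of $x(z)$ has more than $K$ support points. Each center of a minimizer is then strictly nearest for a set of positive mass; otherwise, moving it to an uncovered support point would lower the loss. Each center therefore lies in the convex hull of the support, since otherwise projection would lower the loss. The only multiple of $v_k$ in this hull is $v_k$ itself.

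Suppose (b) fails. By compactness, there is a sequence of realizations along which $\hat SO$ tends to a minimizer $S$, the pure proportions converge, and both $\mathrm{err}_n$ and the average embedding error tend to zero. After relabeling, for each $k$ we can choose pure nodes $i$ with $\hat X^*_{i\cdot}O\to v_k$ and $\hat Z_{i\cdot}\to e_k$. Since $\hat Z_{i\cdot}\hat S$ is a multiple of $\hat X^*_{i\cdot}$, the $k$th center of $S$ is a multiple of $v_k$. Thus $S=V$, which is not a minimizer when $a<\kappa$. This contradiction proves (b). ∎
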